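\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{defi}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rr}{q^{\mathrm{RR}}}

\begin{document}
\title{Optimal Local Information Privacy Mechanisms for Data Aggregation with Uncertain Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\IEEEtitleabstractindextext{
\begin{abstract}
Jiang, Li and Tandon gave a randomized response (RR) mechanism that minimizes the mean square error under local information privacy (LIP) when the prior is known exactly. For a prior known only to lie in a set, they treated binary data and left $M$-ary data to numerical optimization. We extend their theorem to uncertain priors on $M$-ary data. For histogram estimation we allow a set of any shape, and let $[a_x,b_x]$ be the range of the probability of symbol $x$. We prove that resampling in proportion to $b_x$ is optimal for all priors in the set at once, whenever this mechanism is private and $e^\epsilon a_x\ge\zeta(b_x-a_x)$ for all $x$. The constant $\zeta=1.9179\ldots$ is best possible. For summation with interval or total variation uncertainty, the optimum applies the same rule to bins of symbols, throughout the range in which the rule is private, and a mixture of at most $M$ such mechanisms is minimax. Outside that range we give a polynomial-time algorithm that works at every budget. Finally, we derive an exact relation between the optimal utilities of LIP with a contaminated prior and of local differential privacy.
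\end{abstract}
\begin{IEEEkeywords}
local information privacy, uncertain priors, randomized response, minimax estimation
\end{IEEEkeywords}}
\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}
\IEEEPARstart{S}{urveys} and telemetry systems compute totals and frequencies from data that their users would rather not disclose. When the collector is not trusted, each user randomizes her value before sending it. Less noise is needed if the distribution of the value is public. In practice that distribution is estimated, so it is known only up to an error, and a mechanism tuned to the estimate can exceed its privacy budget under the true distribution.

\subsection{Local Privacy with a Known Prior}
Local differential privacy (LDP) compares the likelihoods of an output under any two inputs and ignores the prior. Local information privacy (LIP) asks that no output change the probability of any input by a factor of more than $e^\epsilon$. The main $M$-ary result of Jiang, Li and Tandon \cite[Theorem 3]{JLT} concerns a known prior $P$. It states that the mean square error (MSE) is minimized by keeping the input with probability $1-e^{-\epsilon}$ and otherwise reporting a fresh sample from $P$. This mechanism satisfies LIP exactly when $\min_xP_x\ge1/(1+e^\epsilon)$, so we read the theorem with that condition.

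\subsection{Relaxing the Known-Prior Assumption}
Bounded-prior LIP (BP-LIP) imposes LIP for every prior in a set $\cP$ \cite{ICC,JLT}. A singleton gives LIP and the whole simplex gives LDP. A formula for binary data appears in \cite[Proposition 2]{JLT}, and Section 4.2 of that paper regards the $M$-ary problem as solvable only numerically. We show that it has explicit solutions. The basic mechanism, on $d$ symbols, is
\begin{equation}\label{eq:rr}
\rr_{xy}=\frac{(e^\epsilon-1)\one_{\{x=y\}}+b_y}{e^\epsilon-1+\sum_{k=1}^d b_k},\qquad b_y=\max_{Q\in\cP}Q_y .
\end{equation}
It resamples from $b/\sum_kb_k$, which is Shtarkov's normalized maximum likelihood distribution of $\cP$ \cite{Sht}.

\subsection{Related Work}
Further LIP mechanisms, and their sensitivity to an inexact prior, are studied in \cite{TIFS}. For a known prior, optimal mechanisms can be found by vertex enumeration, both for LIP \cite{LTS} and for pointwise maximal leakage \cite{GSO}. This can take exponential time.

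Guarantees that hold uniformly over a set of priors are considered in \cite{Diaz,LG} for other privacy measures. For pointwise maximal leakage over an $\ell_1$ ball, Grosse \textit{et al.} \cite{Emp} obtain a closed form for binary data and an optimization program for larger alphabets.

The closest structural results concern LDP. Kairouz \textit{et al.} \cite{KOV} reduce mechanism design to a linear program with $2^d$ variables and show that randomized response (RR) is optimal for certain utilities at large budgets. B.~Ghazi \textit{et al.} \cite{Bins} prove that RR on intervals of values is optimal for scalar regression losses, and find the intervals by dynamic programming. E.~Ghazi \textit{et al.} \cite{SPR} prove an analogous theorem for binary hypothesis testing. The idea of binning before randomizing belongs to these works. Our Theorem~\ref{thm:sum} contains \cite[Theorem 3]{JLT} and the squared-loss case of \cite{Bins} as its two extreme cases. Between the extremes, the optimal bins need not be intervals.

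Our tools include Dinkelbach's treatment of ratios \cite{Din}, the integrality of facility location on a line \cite{Kol}, systematic sampling \cite{Mad}, and zonotope enumeration \cite{OR}. Shtarkov's distribution has also been used for a different task, locally private sampling \cite{Aso}.

\subsection{Main Contributions}
(1) For any set of priors and any vector-valued query, we give a test on pairs of symbols that certifies the optimality of \eqref{eq:rr}. The test is also necessary for contamination sets, including LDP (Proposition~\ref{prop:pair}).

(2) For histograms, we show that \eqref{eq:rr} is optimal simultaneously for all priors in the set, under a condition with a sharp constant (Theorem~\ref{thm:hist}).

(3) For sums, we determine the optimal and the minimax mechanisms for interval sets and total variation balls whenever \eqref{eq:rr} is private (Theorem~\ref{thm:sum}). At all other budgets we solve both problems in polynomial time, the minimax one to any prescribed number of bits (Theorem~\ref{thm:all}).

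(4) For a $\delta$-contaminated prior, we express the optimal utility through that of LDP with budget $\epsilon+\ln(1/\delta)$. For well-spread priors this holds on alphabets of any size (Theorem~\ref{thm:ldp}).

\subsection{Paper Organization}
Section~\ref{sec:def} gives the privacy definitions and Section~\ref{sec:model} the model. The results are in Section~\ref{sec:mech}, and Section~\ref{sec:eval} works out two examples. Section~\ref{sec:con} concludes. The longer proofs are in the appendices.

\section{Privacy Definitions and Relationships}\label{sec:def}
\subsection{Privacy Definitions}
Let $\cX=\{1,\dots,d\}$ with $d\ge2$, let $\epsilon>0$, and put $\gamma=e^\epsilon-1$. A mechanism is a finite stochastic matrix $q_{xy}=\Pr(Y=y\mid X=x)$. Let $\cP$ be a nonempty compact set of priors.

\begin{defi}[$\epsilon$-BP-LIP \cite{JLT}]
A vector $v\ge0$ is admissible if $e^{-\epsilon}\,Q\cdot v\le v_x\le e^{\epsilon}\,Q\cdot v$ for all $x\in\cX$ and $Q\in\cP$. A mechanism satisfies $\epsilon$-BP-LIP, or is private, if all its columns are admissible.
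\end{defi}

Write
\[
h(w)=\max_{Q\in\cP}Q\cdot w,\quad \underline h(w)=\min_{Q\in\cP}Q\cdot w,\quad \nu(S)=h(\one_S),\quad \underline\nu(S)=\underline h(\one_S).
\]
Set $a_x=\underline\nu(\{x\})$, $b_x=\nu(\{x\})$ and $c_x=b_x-a_x$. We discard symbols with $b_x=0$. For a vector $g$ we write $g(S)=\sum_{x\in S}g_x$. Three kinds of sets will recur:
\begin{itemize}
\item an \emph{interval set} consists of all priors with $a\le Q\le b$;
\item a \emph{contamination set} consists of all $(1-\delta)P^0+\delta R$ with $R$ an arbitrary prior, and is the interval set with $a=(1-\delta)P^0$ and $c_x=\delta$;
\item a \emph{total variation (TV) ball} consists of all priors with $\frac12\|Q-P^0\|_1\le\delta$.
\end{itemize}

\subsection{Relationship between Privacy and Padding}
Admissibility can be expressed by the size of the constant part of a column.

\begin{lem}\label{lem:col}
Let $w\ge0$. The vector $v=\gamma w+\pi\one$ is admissible if
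\[
\pi\ge\max\{h(w),\ \max_xw_x-e^\epsilon\underline h(w)\}.
\]
When $\min_xw_x=0$, this condition is also necessary.
\end{lem}
\begin{proof}
Admissibility means $h(v)\le e^\epsilon\min_xv_x$ and $\max_xv_x\le e^\epsilon\underline h(v)$. After substitution these read $\pi\ge h(w)-e^\epsilon\min_xw_x$ and $\pi\ge\max_xw_x-e^\epsilon\underline h(w)$.
\end{proof}

\section{Models and Problem Formulation}\label{sec:model}
\subsection{System and Threat Models}
We use the uncertain-prior model of \cite{JLT}, with the input itself as the secret. Users hold independent inputs. Each user knows only her set $\cP$. The curator knows the mechanisms and the true priors, and estimates a sum of local queries by its posterior mean. The local errors are independent and centered, so their MSEs add. It therefore suffices to treat one user.

\subsection{Problem Formulation}
The query assigns a vector $f_x\in\mathbb R^n$ to each symbol. For weighted summation $n=1$. For histogram estimation $f_x$ is the $x$-th unit vector. Given the true prior $P\in\cP$, put $\bar f_x=f_x-E_P[f_X]$ and $V=E_P\|\bar f_X\|^2$. The error and the utility of $q$ are
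\[
\cE_P(q)=E_P\|f_X-E_P[f_X\mid Y]\|^2,\qquad U_P(q)=V-\cE_P(q).
\]
A private mechanism is \emph{optimal for $P$} if it minimizes $\cE_P$, and \emph{minimax} if it minimizes $\max_{P\in\cP}\cE_P$. Both minima are over all private mechanisms, with any number of outputs.

\section{Mechanism Design and Utility-Privacy Tradeoff}\label{sec:mech}
\subsection{RR Mechanisms for a Set of Priors}
For a partition $\Pi$ of $\cX$ into nonempty bins, define a mechanism whose outputs are the bins:
\begin{equation}\label{eq:bin}
q^\Pi_{xS}=\frac{\gamma\one_{\{x\in S\}}+\nu(S)}{Z_\Pi},\qquad Z_\Pi=\gamma+\sum_{S\in\Pi}\nu(S).
\end{equation}
The partition into singletons gives $\rr$. By Bayes' rule,
\begin{equation}\label{eq:U}
U_P(q^\Pi)=\frac{\gamma^2}{Z_\Pi}\sum_{S\in\Pi}\frac{\|\sum_{x\in S}P_x\bar f_x\|^2}{\gamma P(S)+\nu(S)}.
\end{equation}
By Lemma~\ref{lem:col}, $q^\Pi$ is private exactly when $\nu(S)+e^\epsilon\underline\nu(S)\ge1$ for all its bins. In particular, $\rr$ is private exactly when
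\begin{equation}\label{eq:R}
b_x+e^\epsilon a_x\ge1\quad\text{for all }x.\tag{R}
\end{equation}
Since $\nu$ and $\underline\nu$ are monotone, \eqref{eq:R} makes every $q^\Pi$ private. For a known prior, \eqref{eq:R} says $\min_xP_x\ge1/(1+e^\epsilon)$. For LDP it holds at every budget.

The next lemma replaces the utility by an additive cost. For $u\ge0$ and $w\ge0$, let
\begin{equation}\label{eq:J}
r(t)=\|t\|^2+u,\qquad J_u(w)=\min_{t\in\mathbb R^n}\Big\{\gamma\sum_xP_xw_x\|\bar f_x-t\|^2+h(w)r(t)\Big\}.
\end{equation}
For a stochastic matrix $W$, let $J_u(W)$ be the sum of $J_u$ over its columns. Put $J_u(\Pi)=\sum_{S\in\Pi}J_u(\one_S)$ and $\phi_x=J_u(\one_{\{x\}})$. Call $W$ \emph{reduced} if each column has a zero entry.

\begin{lem}\label{lem:lin}
(i) $J_u(\Pi)=\gamma(V-u)+Z_\Pi\,(u-U_P(q^\Pi))$.

(ii) If $q$ is private and $U_P(q)>u$, then $J_u(W)<\gamma(V-u)$ for some reduced stochastic matrix $W$.
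\end{lem}
\begin{proof}
Minimizing the quadratic in \eqref{eq:J} gives
\[
J_u(\one_S)=\gamma\sum_{x\in S}P_x\|\bar f_x\|^2+u\,\nu(S)-\frac{\gamma^2\|\sum_{x\in S}P_x\bar f_x\|^2}{\gamma P(S)+\nu(S)} .
\]
Summing over the bins proves (i).

For (ii), write column $y$ as $\gamma w_y+\pi_y\one$ with $\pi_y=\min_xq_{xy}$. Then $\pi_y\ge h(w_y)$ by Lemma~\ref{lem:col}. Also $\sum_yw_y=\omega\one$, where $\gamma\omega+\sum_y\pi_y=1$, and $\omega>0$ because $U_P(q)>0$. Let $W$ have columns $w_y/\omega$, and let $t_y$ be the posterior mean of $\bar f_X$ at output $y$. Then
\begin{align*}
V-u>\cE_P(q)&=\sum_y\Big[\gamma\sum_xP_xw_{xy}\|\bar f_x-t_y\|^2+\pi_y(V+\|t_y\|^2)\Big]\\
&\ge\omega J_u(W)+(1-\gamma\omega)(V-u).\qedhere
\end{align*}
\end{proof}

To decide whether $\rr$ is optimal, define
\[
\rho_x=\gamma P_x+b_x,\qquad t_x=\frac{\gamma P_x}{\rho_x}\bar f_x,\qquad \eta_x=\frac{c_x}{\rho_x}\in[0,1].
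\]
Here $t_x$ is the centered estimate at output $x$, and $\eta_x$ measures the uncertainty about symbol $x$.

\begin{prop}[Pair test]\label{prop:pair}
Let $\cP$ be any set satisfying \eqref{eq:R}, let $P\in\cP$, and let $f$ be any query. Put $u=U_P(\rr)$. If
\begin{equation}\label{eq:pair}
\|t_k-t_l\|^2\ge\eta_l\|t_k\|^2+\eta_k\|t_l\|^2+(\eta_k+\eta_l-\eta_k\eta_l)\,u\quad\text{for all }k\ne l,
\end{equation}
then $\rr$ is optimal for $P$. For a contamination set, \eqref{eq:pair} is also necessary.
\end{prop}

The proof is in Appendix~\ref{app:pair}. For a known prior every $\eta_x$ is zero and \eqref{eq:pair} is automatic, which recovers \cite[Theorem 3]{JLT}.

\subsection{Optimal Mechanism for Histogram Estimation}
Let $\zeta=1.9179\ldots$ be the positive root of $2\zeta^3=(\zeta+1)(2\zeta+1)$. The following theorem is proved in Appendix~\ref{app:hist}.

\begin{thm}[Optimal RR under an arbitrary set of priors]\label{thm:hist}
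Suppose that $\cP$ satisfies \eqref{eq:R} and
\begin{equation}\label{eq:H}
e^\epsilon a_x\ge\zeta\,(b_x-a_x)\quad\text{for all }x.
\end{equation}
Then, for histogram estimation, $\rr$ is optimal for every $P\in\cP$, and hence minimax. With $V=1-\|P\|^2$, the least error is
\[
\cE_P(\rr)=V-\frac{\gamma^2}{\gamma+\sum_xb_x}\sum_x\frac{P_x^2\,(2-V-2P_x)}{\gamma P_x+b_x}.
\]
Optimality for every $P\in\cP$ can fail if $\zeta$ is replaced by any smaller constant.
\end{thm}

Only the $d$ numbers $b_x$ enter the mechanism and its error, although privacy depends on the whole shape of $\cP$. Condition \eqref{eq:H} lets each probability be uncertain by a factor of $1+e^\epsilon/\zeta$. It also follows from a bound on the widths that involves neither $d$ nor $\epsilon$.

\begin{cor}\label{cor:quarter}
If $d\ge3$, \eqref{eq:R} holds, and $b_x-a_x\le1/4$ for all $x$, then $\rr$ is optimal for histogram estimation for every $P\in\cP$.
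\end{cor}
\begin{proof}
Let $c=\max_xc_x$. By \eqref{eq:R}, $(1+e^\epsilon)a_x\ge1-c$ for all $x$. A prior that attains $b_x$ at a widest symbol shows that $\sum_xa_x\le1-c$. Hence $d\le1+e^\epsilon$ and $e^\epsilon\ge2$. It follows that $e^\epsilon a_x\ge\frac23\cdot\frac34\ge2c$, so \eqref{eq:H} holds.
\end{proof}

\subsection{Optimal Mechanism for Weighted Summation}
Scalar values can be arbitrarily close, so the pair test can fail under slight uncertainty. It may then pay to merge symbols, because the probability of a bin can be better known than those of its members.

Put $g=a$ for an interval set and $g=P^0$ for a TV ball. Define the scores
\[
s_x=\frac{\gamma P_x}{\gamma P_x+g_x}\,\bar f_x,
\]
with $0/0=0$. Call a partition \emph{ordered} if, after some singleton bins are set aside, the other bins are consecutive runs of the remaining symbols sorted by score. The next theorem is proved in Appendix~\ref{app:sum}.

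\begin{thm}[Optimal and minimax mechanisms for sums]\label{thm:sum}
Let $f$ be scalar, and let $\cP$ be an interval set or a TV ball with $\delta\le\min_xP^0_x$.
\begin{itemize}
\item[(a)] For every $\epsilon$, every $P\in\cP$ and every private $q$, we have $U_P(q)\le\max_\Pi U_P(q^\Pi)$. The maximum is attained by an ordered partition, which can be found in polynomial time when $e^\epsilon$ and the other data are rational. Under \eqref{eq:R}, the corresponding $q^\Pi$ is optimal for $P$.
\item[(b)] Under \eqref{eq:R}, the minimax error is $\max_{P\in\cP}\min_\Pi\cE_P(q^\Pi)$. It is attained by drawing one of at most $d$ partitions independently of $X$, and publishing it together with the output of $q^\Pi$.
\end{itemize}
\end{thm}

The restriction on $\delta$ loses nothing under \eqref{eq:R}. If $\delta>P^0_x$, then $a_x=0$, so \eqref{eq:R} forces $b_x=1$. Every $a_k$ is then zero and every $b_k$ is one, so the ball is the simplex, which is an interval set. For $d=2$ there is only one informative partition, and under \eqref{eq:R} we recover \cite[Proposition 2]{JLT}.

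\subsection{Utility-Privacy Tradeoff at Arbitrary Budgets}
When \eqref{eq:R} fails, the best partition may not be private, and both terms in Lemma~\ref{lem:col} matter. The uncertain-prior problems can still be solved efficiently, as shown in Appendix~\ref{app:all}.

\begin{thm}[All budgets]\label{thm:all}
Let $f_x\in[0,1]$, let $\cP$ be any interval set or TV ball, and let $e^\epsilon>1$ and the other data be rational. A private mechanism whose worst-case error is within $2^{-L}$ of the minimax error can be computed in time polynomial in $L$ and the input length. For a given rational $P\in\cP$, an exactly optimal mechanism can be computed in polynomial time.
\end{thm}

\subsection{Comparison with LDP Based Mechanisms}
Let $U^{\mathrm{LDP}}_P(\epsilon)$ be the optimal utility under $\epsilon$-LDP. For values $0=f_1<\dots<f_d=1$, call $P$ \emph{$\sigma$-spread} if $\min\{P_x,P_{x+1}\}\ge\sigma(f_{x+1}-f_x)$ for all $x<d$. For example, the uniform prior on an evenly spaced grid is $\frac12$-spread for every $d$. The following is proved in Appendix~\ref{app:ldp}.

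\begin{thm}[Contaminated priors]\label{thm:ldp}
Let $f$ be scalar and let $\cP$ be the contamination set with center $P$ and level $\delta\in(0,1]$. Every private $q$ satisfies
\begin{equation}\label{eq:ldp}
U_P(q)\le\Big(\frac{e^\epsilon-1}{e^\epsilon-\delta}\Big)^2\,U^{\mathrm{LDP}}_P\Big(\epsilon+\ln\frac1\delta\Big).
\end{equation}
Some private $q^\Pi$ attains equality in each of the following cases:
\begin{itemize}
\item[(i)] $\min_xP_x\ge1/(1+e^\epsilon)$;
\item[(ii)] $P$ is $\sigma$-spread and $\delta e^{2\epsilon}\ge C_\sigma$, where $C_\sigma$ depends only on $\sigma>0$.
\end{itemize}
\end{thm}

At $\delta=1$ the bound is the LDP optimum. As $\delta\to0$ it tends to $(1-e^{-\epsilon})^2V$, the utility of the mechanism in \cite[Theorem 3]{JLT}. That mechanism can be private only if $d\le1+e^\epsilon$, whereas case (ii) puts no bound on $d$.

\section{Evaluation}\label{sec:eval}
The numbers below are evaluations of \eqref{eq:U}. They are not used in any proof.

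\subsection{Histogram Estimation}
Take the prior $P=(0.1,0.2,0.7)$ used as an illustration in \cite{JLT}. Let $e^\epsilon=19$, and let each probability be known to within $0.05$. The known-prior mechanism is no longer private: if the first probability is $0.15$, output $1$ divides the probability of each other symbol by $28$. The optimal errors at $P$ are as follows.
\begin{center}
\begin{tabular}{lcc}
\hline
Knowledge of the prior & Resampling probability & Least MSE\\
\hline
Exact & $0.053$ & $0.047$\\
Within $0.05$ & $0.060$ & $0.056$\\
None (LDP) & $0.143$ & $0.155$\\
\hline
\end{tabular}
\end{center}
Corollary~\ref{cor:quarter} certifies the first two rows, and Proposition~\ref{prop:pair} the third.

\subsection{Summation}
Let $f=(0,1,3,12)$, let $P$ be uniform, and let $e^\epsilon=7$. Suppose that the user knows $Q_2=Q_4=1/4$ and $Q_1,Q_3\in[0.1,0.4]$. Then \eqref{eq:R} holds. The best partition is $\{1,3\},\{2\},\{4\}$, with error $333/49\approx6.80$. The best partition into intervals has error $6.83$, and $\rr$ has error $6.89$. So the optimal mechanism merges two symbols and keeps separate the symbol between them.

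\section{Conclusion}\label{sec:con}
We extended the optimal $M$-ary LIP mechanism from a known prior to a set of priors. The resampling weights become upper probabilities, and for sums the symbols may first be binned. We have not determined the optimum for histograms when \eqref{eq:R} or the pair test fails, nor for sums under sets of general shape beyond the pair test. Uncertain correlation with a latent secret also remains open.

\appendices
\section{Proof of Proposition \ref{prop:pair}}\label{app:pair}
\textbf{Sufficiency.} Lemma~\ref{lem:lin}(i) gives $\sum_x\phi_x=\gamma(V-u)$. By Lemma~\ref{lem:lin}(ii), it is enough to prove that $J_u(w)\ge\sum_xw_x\phi_x$ for all $w\ge0$.

Let $m=\max_xc_xw_x$. Choosing a prior that attains $b_x$ at a maximizing symbol shows that $h(w)\ge a\cdot w+m$. Completing the square gives
\[
\gamma P_x\|\bar f_x-t\|^2+b_xr(t)=\phi_x+\rho_x\|t-t_x\|^2 .
\]
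Hence, for each $t$, the expression minimized in \eqref{eq:J} exceeds $\sum_xw_x\phi_x$ by at least
\begin{equation}\label{eq:excess}
\sum_xw_x\big(\rho_x\|t-t_x\|^2-c_xr(t)\big)+m\,r(t).
\end{equation}
Let $S$ be the set of symbols with $\rho_x\|t-t_x\|^2<c_xr(t)$, and let $j=|S|$. On $S$ we have $c_x>0$; put $\alpha_x=1/\eta_x\ge1$. Since $c_xw_x\le m$, \eqref{eq:excess} is at least
\begin{equation}\label{eq:excess2}
m\Big[\sum_{x\in S}\alpha_x\|t-t_x\|^2-(j-1)r(t)\Big].
\end{equation}
This is nonnegative for $j\le1$, so let $j\ge2$.

For real weights $\alpha_i$ with positive sum $N$, Lagrange's identity states that
\[
\min_t\sum_i\alpha_i\|t-p_i\|^2=\frac1N\sum_{i<i'}\alpha_i\alpha_{i'}\|p_i-p_{i'}\|^2 .
\]
Apply it with weight $\alpha_x$ at $t_x$ for $x\in S$, and weight $-(j-1)$ at the origin. Here $N=\sum_{S}\alpha_x-(j-1)\ge1$. With sums over pairs in $S$, we get
\begin{align*}
\sum_{x\in S}\alpha_x\|t-t_x\|^2-(j-1)\|t\|^2
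&\ge\frac1N\sum_{k<l}\big(\alpha_k\alpha_l\|t_k-t_l\|^2-\alpha_k\|t_k\|^2-\alpha_l\|t_l\|^2\big)\\
&\ge\frac uN\sum_{k<l}(\alpha_k+\alpha_l-1)
=\frac{(j-1)u}{N}\Big(\sum_{x\in S}\alpha_x-\frac j2\Big)\ge(j-1)u .
\end{align*}
The second inequality is \eqref{eq:pair} multiplied by $\alpha_k\alpha_l$, and the last uses $j/2\le j-1$. Thus \eqref{eq:excess2} is nonnegative.

\textbf{Necessity.} Suppose that \eqref{eq:pair} fails for $k,l$ in a contamination set. Then $\delta>0$ and $\nu(\{k,l\})=b_k+b_l-\delta$, so
\[
J_u(\one_{\{k,l\}})-\phi_k-\phi_l=\delta\min_t\big\{\alpha_k\|t-t_k\|^2+\alpha_l\|t-t_l\|^2-r(t)\big\}.
\]
By Lagrange's identity this is negative. The partition $\Pi$ that merges only $k$ and $l$ therefore has $J_u(\Pi)<\gamma(V-u)$. Lemma~\ref{lem:lin}(i) gives $U_P(q^\Pi)>u$, and $q^\Pi$ is private by \eqref{eq:R}. \qed

\section{Proof of Theorem \ref{thm:hist}}\label{app:hist}
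\textbf{Optimality.} Fix $P\in\cP$. By \eqref{eq:H}, all $a_x$ are positive. Put
\[
\lambda_x=\frac{\gamma P_x}{\gamma P_x+a_x},\qquad \kappa_x=1-\eta_x=\frac{\gamma P_x+a_x}{\rho_x},\qquad \kappa=\frac{\zeta}{\zeta+1}.
\]
Then $t_x=\kappa_x\lambda_x\bar f_x$. Since $\gamma P_x+a_x\ge e^\epsilon a_x\ge\zeta c_x$, we have $\kappa_x\ge\kappa>\frac12$. The equation for $\zeta$ is equivalent to $\kappa^{-2}-1=2\kappa$.

Fix $k\ne l$ with $\lambda_k\ge\lambda_l$, and let $A=\|\bar f_k\|^2$ and $B=\|\bar f_l\|^2$. For histograms, $\|\bar f_x\|^2=2-V-2P_x$ and $\|\bar f_k-\bar f_l\|^2=2$. So $A,B\le2-V$ and $2\langle\bar f_k,\bar f_l\rangle=A+B-2$. Expanding \eqref{eq:pair} and dividing by $\kappa_k\kappa_l$ turns it into
\begin{equation}\label{eq:pairH}
\kappa_k\lambda_k^2A+\kappa_l\lambda_l^2B-\lambda_k\lambda_l(A+B-2)\ge\Big(\frac1{\kappa_k\kappa_l}-1\Big)u .
\end{equation}
Using $b_x\ge P_x$ in \eqref{eq:U}, and then $a_l\le P_l$, we get $u\le(\gamma/(\gamma+1))^2V\le\lambda_l^2V$. The right side of \eqref{eq:pairH} is therefore at most $2\kappa\lambda_l^2V$. The left side is at least $\lambda_l^2G(\lambda_k/\lambda_l)$, where
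\[
G(\ell)=\kappa A\ell^2-(A+B-2)\ell+\kappa B .
\]
For $\ell\ge1$ we have $G'(\ell)\ge(2\kappa-1)A+2-B\ge0$. Moreover,
\[
G(1)=2-(1-\kappa)(A+B)\ge2-2(1-\kappa)(2-V)=2\kappa V+(4\kappa-2)(1-V)\ge2\kappa V .
\]
This proves \eqref{eq:pairH}, and Proposition~\ref{prop:pair} applies. The error formula follows from \eqref{eq:U}.

\textbf{Sharpness.} It suffices to treat constants $z\in[1,\zeta)$. Take $d=m+2$. Let $a_1=a_2=ze^{-\epsilon}/2$, and let the other $a_x$ be equal, with $\sum_xa_x=\frac12$. The priors $Q\ge a$ form a contamination set with $\delta=\frac12$. For large $\epsilon$ we have $e^\epsilon a_x\ge z/2=zc_x$ for all $x$, and this also gives \eqref{eq:R}.

Let $P_1=P_2=a_1$, with the other $P_x$ equal. Then $\kappa_1=\kappa_2=\kappa':=z/(z+1)<\kappa$. As $\epsilon\to\infty$, we have $\lambda_1,\lambda_2\to1$, $A,B\to1+1/m$ and $u\to1-1/m$. If we then let $m\to\infty$, the two sides of \eqref{eq:pairH} for the pair $1,2$ tend to $2\kappa'$ and $\kappa'^{-2}-1$. The first is smaller, so the pair test fails for suitable $m$ and $\epsilon$. By Proposition~\ref{prop:pair}, $\rr$ is not optimal for $P$. \qed

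\section{Proof of Theorem \ref{thm:sum}}\label{app:sum}
\textbf{Step 1. The support function.} For an interval set put $\delta=1-\sum_xa_x$. For both kinds of sets, $\nu(S)\le g(S)+\delta$. Also, each $w\in[0,1]^d$ with a zero entry has a threshold $z\in[0,1]$ such that
\begin{equation}\label{eq:h}
h(w)=g\cdot w+\delta z+\sum_x(b_x-g_x)(w_x-z)_+ .
\end{equation}
For an interval set, start from $a$ and fill coordinates up to $b$ in decreasing order of $w$ until the mass is one. Let $z$ be the value of $w$ where the filling stops. For a TV ball, move mass $\delta$ from a zero of $w$ to a maximizer, and let $z=\max_xw_x$.

\textbf{Step 2. From points to partitions.} Fix $u\ge0$ and let
\[
\psi_x(t)=\gamma P_x(\bar f_x-t)^2+g_xr(t).
\]
This is a nonnegative convex quadratic, minimized at $s_x$, and $\phi_x=\min_t\{\psi_x(t)+(b_x-g_x)r(t)\}$. For a finite, possibly empty, set $T\subset\mathbb R$ define
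\[
\Phi(T)=\delta\sum_{t\in T}r(t)+\sum_x\min\Big\{\phi_x,\ \min_{t\in T}\psi_x(t)\Big\}.
\]
Make $x$ a singleton if $\phi_x$ attains its minimum in this expression. Group the other symbols by the point of $T$ nearest to their score, breaking ties to the left. The resulting partition $\Pi_T$ is ordered. A group $S$ attached to $t$ has $J_u(\one_S)\le\sum_{x\in S}\psi_x(t)+\delta r(t)$. Hence
\begin{equation}\label{eq:TtoPi}
J_u(\Pi_T)\le\Phi(T).
\end{equation}

\textbf{Step 3. Rounding.} We show that every reduced $W$ admits a set $T$ with $\Phi(T)\le J_u(W)$. For column $y$, let $t_y$ attain \eqref{eq:J} and let $z_y$ satisfy \eqref{eq:h}. Number the columns so that $t_y$ is nondecreasing. Put $\beta_{xy}=\min\{W_{xy},z_y\}$. Then
\begin{align}
J_u(W)&=\delta\sum_yz_yr(t_y)+\sum_{x,y}\Big[\beta_{xy}\psi_x(t_y)+(W_{xy}-\beta_{xy})\big(\psi_x(t_y)+(b_x-g_x)r(t_y)\big)\Big]\notag\\
&\ge\delta\sum_yz_yr(t_y)+\sum_x\Big[\phi_x-\sum_y\beta_{xy}\big(\phi_x-\psi_x(t_y)\big)_+\Big].\label{eq:frac}
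\end{align}
Lay half-open intervals of lengths $z_1,z_2,\dots$ end to end. Draw $\xi$ uniformly from $[0,1)$, and select $y$ if its interval meets $\xi+\mathbb Z$. Let $T$ be the set of selected $t_y$. A run $I$ of consecutive indices contains a selected index with probability $\min\{1,\sum_{y\in I}z_y\}$. This probability is at least $\sum_{y\in I}\beta_{xy}$ for every $x$.

By convexity, $I_{x,\ell}=\{y:\psi_x(t_y)\le\ell\}$ is such a run. Therefore
\begin{align*}
E\min\Big\{\phi_x,\min_{t\in T}\psi_x(t)\Big\}&=\phi_x-\int_0^{\phi_x}\Pr(I_{x,\ell}\text{ contains a selected index})\,d\ell\\
&\le\phi_x-\sum_y\beta_{xy}\big(\phi_x-\psi_x(t_y)\big)_+ .
\end{align*}
Also $E\sum_{t\in T}r(t)\le\sum_yz_yr(t_y)$. By \eqref{eq:frac}, $E\,\Phi(T)\le J_u(W)$, and some outcome is the required set.

\textbf{Step 4. Optimality.} Let $u$ be the largest utility of an ordered partition. Suppose that a private mechanism, or some $q^\Pi$, has utility greater than $u$. Then a reduced $W$ has $J_u(W)<\gamma(V-u)$. In the first case this is Lemma~\ref{lem:lin}(ii). In the second, $\Pi$ has at least two bins, and we take its indicator matrix and use Lemma~\ref{lem:lin}(i). Step 3 and \eqref{eq:TtoPi} give $J_u(\Pi_T)<\gamma(V-u)$ for some $T$. So $U_P(q^{\Pi_T})>u$, a contradiction.

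\textbf{Step 5. Computation.} The same argument shows, for any $u\ge0$, that some partition has utility greater than $u$ if and only if $\min_T\Phi(T)<\gamma(V-u)$. A minimizing $T$ then supplies an ordered partition of this kind.

Sort the symbols by score. Then $\min_T\Phi(T)$ is the least total cost of a division of the sorted list into consecutive blocks, where block $D$ costs
\[
\min\Big\{\sum_{x\in D}\phi_x,\ \min_t\Big[\delta r(t)+\sum_{x\in D}\min\{\phi_x,\psi_x(t)\}\Big]\Big\}.
\]
As $t$ varies, the set $\{x\in D:\psi_x(t)<\phi_x\}$ takes $O(d)$ values, found by sorting the roots of quadratics. Each value leaves one quadratic to minimize. So all block costs can be computed in polynomial time, and the best division is a shortest path. The utilities \eqref{eq:U} are rationals of polynomial bit length. Hence polynomially many bisection steps on $u\in[0,V]$ find a best partition. This proves (a).

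\textbf{Step 6. The minimax mechanism.} Let $\cE^*=\max_{P\in\cP}\min_\Pi\cE_P(q^\Pi)$. By (a), every private mechanism has worst-case error at least $\cE^*$. The map $P\mapsto\cE_P(q^\Pi)$ is continuous. It is also concave, being a minimum over estimators of linear functions. The finitely many convex sets $\{P\in\cP:\cE_P(q^\Pi)>\cE^*\}$ lie in a space of dimension $d-1$ and have empty intersection. By Helly's theorem, at most $d$ of them, belonging to partitions $\Pi_i$, already have empty intersection.

The minimax theorem now gives probabilities $\omega_i$ with $\sum_i\omega_i\cE_P(q^{\Pi_i})\le\cE^*$ for all $P\in\cP$. The left side is the error of the mixture that publishes $i$. The columns of this mixture are multiples of admissible vectors, so it is private. \qed

\section{Proof of Theorem \ref{thm:all}}\label{app:all}
We use two standard facts.
\begin{itemize}
\item[(F1)] For a rational linear map $\Lambda$ from $\mathbb R^d$ to a space of fixed dimension, one can list in polynomial time sets $S$ such that the points $\Lambda\one_S$ include all vertices of $\Lambda([0,1]^d)$ \cite{OR}.
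\item[(F2)] Suppose that a linear program has a finite optimum and inequalities of polynomial bit length, and that a violated inequality can be found in polynomial time. Then one can find in polynomial time a subset of its inequalities with the same optimum \cite[Ch.~6]{GLS}.
\end{itemize}

\textbf{Step 1. Generators of the admissible cone.} For an interval set let $\nu_1(S)=b(S)$ and $\nu_2(S)=1-a(S^c)$. For a TV ball let $\nu_1(S)=P^0(S)+\delta$ and $\nu_2(S)=1$. Put $\underline\nu_j(S)=1-\nu_j(S^c)$. Then $\nu\le\min_i\nu_i$ and $\underline\nu\ge\max_j\underline\nu_j$, with equality on nonempty proper subsets.

For $w\ge0$, a single prior maximizes the masses of all the sets $\{w>\ell\}$. For an interval set it is given by the filling in Appendix~\ref{app:sum}. For a TV ball, move up to $\delta$ of mass from the lowest coordinates of $w$ to a highest one. Reversing the order minimizes all these masses. Thus
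\begin{equation}\label{eq:choq}
h(w)=\int_0^\infty\nu(\{w>\ell\})\,d\ell,\qquad \underline h(w)=\int_0^\infty\underline\nu(\{w>\ell\})\,d\ell .
\end{equation}
A \emph{tag} is a triple $\theta=(S,i,j)$ with $S\subseteq\cX$ and $i,j\in\{1,2\}$. Put $S_\theta=S$, $A_\theta=\nu_i(S)$ and $B_\theta=1-e^\epsilon\underline\nu_j(S)$. For nonnegative weights $\mu$ on the tags, let
\[
v(\mu)=\gamma\sum_\theta\mu_\theta\one_{S_\theta}+\max\Big\{\sum_\theta\mu_\theta A_\theta,\ \sum_\theta\mu_\theta B_\theta\Big\}\one .
\]
This vector is admissible by Lemma~\ref{lem:col}, because $h$, $\max$ and $-\underline h$ are sublinear. Conversely, by Lemma~\ref{lem:col} and \eqref{eq:choq}, every admissible vector is some $v(\mu)$ plus a nonnegative multiple of $\one$.

Let $\cV$ consist of the vectors $v(\mu)$ for two kinds of $\mu$. The first puts weight one on a single tag. The second puts weight $B_{\theta'}-A_{\theta'}>0$ on $\theta$ and weight $A_\theta-B_\theta>0$ on $\theta'$, so that the two sums in the maximum agree. Given any $\mu$, subtract multiples of weights of the second kind until $A_\theta-B_\theta$ no longer takes both signs on the support. This writes $v(\mu)$ as a nonnegative combination of members of $\cV$ that use only tags in the support of $\mu$. A tag with $S=\cX$ gives a positive multiple of $\one$. So $\cV$ generates the admissible cone. Its members are nonzero and have polynomial bit length.

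\textbf{Step 2. A linear program.} For the minimax problem let $\mathcal Q=\cP$ and $T=2^{-L}\mathbb Z\cap[0,1]$. For a given prior $P$, let $\mathcal Q=\{P\}$ and let $T$ consist of the posterior means $\sum_xP_xv_xf_x/(P\cdot v)$ with $v\in\cV$. Maximize $\sum_x\xi_x$ over $P\in\mathcal Q$ and $\xi\in\mathbb R^d$, subject to
\begin{equation}\label{eq:lp}
\sum_xv_x\big(P_x(f_x-t)^2-\xi_x\big)\ge0\qquad(v\in\cV,\ t\in T).
\end{equation}
The choice $\xi=0$ is feasible. Take any feasible $(P,\xi)$ and any private $q$. Split the columns of $q$ into multiples of members of $\cV$, which does not increase the MSE. Give each new column the $t\in T$ nearest to its posterior mean, and sum the corresponding inequalities \eqref{eq:lp}. This yields $\sum_x\xi_x\le\cE_P(q)+4^{-L}$, and the term $4^{-L}$ is absent for a given prior. So the value of the program is at most the error we have promised.

\textbf{Step 3. Finding a violated inequality.} Membership in $\mathcal Q$ is described by polynomially many inequalities, with auxiliary variables for a TV ball. Given $P\in\mathcal Q$ and $\xi$, let $\Lambda v$ list the inner products of $v$ with $(P_x)_x$, $(P_xf_x)_x$ and $(P_xf_x^2-\xi_x)_x$, and with $a$ and $b$ (or with $P^0$). For each $t$, the left side of \eqref{eq:lp} is a linear function of $\Lambda v$. For fixed $i,j$, the numbers $A_\theta$ and $B_\theta$ are affine functions of $\Lambda\one_{S_\theta}$.

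Each $\Lambda\one_S$ is a convex combination of the points listed by (F1). We can therefore replace any $\mu$ by weights on tags with listed sets, without changing $\Lambda v(\mu)$. By Step 1, if \eqref{eq:lp} is violated, it is violated by one of the polynomially many members of $\cV$ built from listed sets. For each of these it suffices to test the $t\in T$ nearest to its posterior mean.

\textbf{Step 4. Recovering the mechanism.} By (F2), we find polynomially many pairs $(v,t)$ that, together with $P\in\mathcal Q$, give the same value. Let $\Omega$ be the polytope of weights $\omega\ge0$ on these pairs with $\sum\omega_{v,t}v=\one$. By duality in $\xi$ and the bilinear minimax theorem, the value equals
\[
\min_{\omega\in\Omega}\ \max_{P\in\mathcal Q}\ \sum_{v,t}\omega_{v,t}\sum_xP_xv_x(f_x-t)^2 .
\]
Dualizing the inner maximum gives a linear program of polynomial size. For its solution $\omega$, the columns $\omega_{v,t}v$ form a private mechanism whose error is at most this value for every $P\in\mathcal Q$. \qed

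\section{Proof of Theorem \ref{thm:ldp}}\label{app:ldp}
\textbf{The bound and case (i).} Put $\tau=\delta/(e^\epsilon-\delta)$. Since $\nu(S)=(1-\delta)P(S)+\delta$ for nonempty $S$, \eqref{eq:U} becomes
\[
U_P(q^\Pi)=\Big(\frac{e^\epsilon-1}{e^\epsilon-\delta}\Big)^2U'(\Pi),\qquad
U'(\Pi)=\frac1{1+|\Pi|\tau}\sum_{S\in\Pi}\frac{(\sum_{x\in S}P_x\bar f_x)^2}{P(S)+\tau}.
\]
The quantity $U'(\Pi)$ is \eqref{eq:U} for the whole simplex at budget $\epsilon'=\epsilon+\ln(1/\delta)$, because $e^{\epsilon'}-1=1/\tau$. Applying Theorem~\ref{thm:sum}(a) to both sets proves \eqref{eq:ldp}. Moreover,
\[
\nu(S)+e^\epsilon\underline\nu(S)\ge\delta+(1-\delta)(1+e^\epsilon)P(S).
\]
So equality is attained if some maximizer of $U'$ has $P(S)\ge1/(1+e^\epsilon)$ for all its bins. This settles (i).

\textbf{Case (ii).} Let $u=\max_\Pi U'(\Pi)$. For a nonempty finite $T\subset\mathbb R$ put
\[
F(T)=\sum_xP_x\min_{t\in T}(\bar f_x-t)^2+\tau\sum_{t\in T}(t^2+u).
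\]
Let $J'_u$ be the cost \eqref{eq:J} for the simplex at budget $\epsilon'$. By Lemma~\ref{lem:lin}(i), $\tau J'_u(\Pi)\ge V-u$, with equality exactly for the maximizers of $U'$. The nearest-point partition $\Pi$ of any $T$ satisfies $\tau J'_u(\Pi)\le F(T)$. Conversely, the minimizing points of the bins of any $\Pi$ form a set $T$ with $F(T)\le\tau J'_u(\Pi)$. Hence $\min F=V-u$, and the minimum is attained by a set $T\subset[\bar f_1,\bar f_d]$. Its nearest-point partition $\Pi$ maximizes $U'$ and consists of runs of consecutive symbols. We bound the masses of these runs from below.

Let $S\ne\cX$ be a run, and let $x'\notin S$ be adjacent to it. Summing the gaps gives
\begin{equation}\label{eq:spread}
|f_x-f_{x'}|\le P(S)/\sigma\qquad(x\in S).
\end{equation}
Since $\sigma\le1$, it follows that the symbols within distance $\ell\le1$ of any $f_x$ have mass at least $\sigma\ell$. Taking $\ell=\frac14$ at the endpoint farther from the mean gives $V\ge\sigma/64$.

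Each point of $[\bar f_1,\bar f_d]$ contributes at most $2\tau$ to the second sum in $F$. For $\tau\le1$, an evenly spaced grid of $\lceil\tau^{-1/3}\rceil$ points therefore shows that $V-u\le5\tau^{2/3}$. Now $\tau\le1/(\sqrt{C_\sigma}-1)$, so for large $C_\sigma$ we have $u\ge\sigma/128$. In particular, $\Pi$ has at least two bins.

Let $\Delta\le1$ be the largest distance from a value $\bar f_x$ to $T$. Adding that value to $T$ costs at most $2\tau$. It lowers the squared distance of every symbol within $\Delta/3$ of it by at least $\Delta^2/3$. Since $T$ minimizes $F$, we get $\sigma\Delta^3/9\le2\tau$.

Now take a bin of mass $p$ and delete its point from $T$. This saves at least $\tau u$. By \eqref{eq:spread}, each symbol of the bin is within $p/\sigma+\Delta$ of the point of an adjacent bin. Hence
\[
\frac{\sigma\tau}{128}\le p\Big(\frac p\sigma+\Big(\frac{18\tau}{\sigma}\Big)^{1/3}\Big)^2 .
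\]
Dividing by $\tau$ shows that $p\ge k_\sigma\tau^{1/3}$ for some $k_\sigma>0$ that depends only on $\sigma$. Finally, $\tau\ge\delta e^{-\epsilon}\ge C_\sigma e^{-3\epsilon}$. If also $C_\sigma\ge k_\sigma^{-3}$, then $p\ge e^{-\epsilon}>1/(1+e^\epsilon)$, as required. \qed

\end{document}
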